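\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}

\begin{document}
\title{Counterexamples and a Lower Bound for a\\ Derivative-Free Gauss-Newton Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The least-squares method DFO-GN of Cartis and Roberts is known to drive the gradient to zero if it includes a criticality phase and its model Hessians remain bounded.
We show that neither condition can simply be dropped.
All our examples use exact arithmetic and exact trust-region steps.
With the default parameters, in every dimension $n\geq5$, there is a $C^\infty$ problem on which the complete algorithm approaches a cycle of two nonstationary points, from every initial interpolation set near the coordinate stencil.
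Without the criticality phase, the same happens with bounded model Hessians.
The simplified variant that underlies the software converges to a nonstationary point of a $C^2$ problem in two variables, from an open set of starting points, while its trust-region radius tends to zero.
For suitable parameters and initial sets, we also show that the factor $\kappa_H\epsilon^{-2}$ in the known complexity bound is attained, where $\kappa_H$ bounds the model Hessians and $\epsilon$ is the gradient tolerance.
\end{abstract}

\section{Introduction}
Model-based methods for derivative-free optimization (DFO) save function evaluations by reusing old ones in an interpolation model \cite{CSV}.
For nonlinear least-squares problems, Cartis and Roberts \cite{CR} showed that it is effective to interpolate each residual linearly and take Gauss-Newton steps in a trust region.
Their method, DFO-GN, follows the design of Powell's BOBYQA \cite{Pow09} and is the predecessor of DFO-LS \cite{CFMR}.

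The convergence theory in \cite{CR} has two ingredients that one would like to remove.
The first is a criticality phase, which repairs the model when its gradient is small.
The implementation omits it and keeps only a `safety phase' for short steps; convergence without it is left open in \cite[Remark 2.7]{CR}.
The second is the assumption that the model Hessians are bounded.
This is a hypothesis on the run of the algorithm, so a user cannot check it in advance.

\textbf{Summary of contributions.}
We show that removing either ingredient makes the convergence theorem false.
Our main result, Theorem~\ref{thm:main}, concerns the complete algorithm, with all its safeguards, exact steps and its own point replacement rule.
For the default parameters and every $n\geq5$, there is a $C^\infty$ zero-residual problem with bounded level sets on which no accumulation point of the iterates is stationary.
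The failure starts from the coordinate stencil and survives all small perturbations of the $n+1$ initial points.
For any other admissible parameters it occurs once $n$ is large enough.
Theorem~\ref{thm:crit} gives the same conclusion, with bounded model Hessians, when the criticality phase is deleted.
So the safety phase is not a substitute for it.

\textbf{Relevant existing literature.}
The closest work is that of Scheinberg and Toint \cite{ST}, whose examples show that interpolation methods with no geometry control can fail.
We borrow their idea of arranging the sample points so that the model misses a descent direction, but here this must be done without ever activating a safeguard.
The effect of unbounded model Hessians on derivative-based trust-region methods was studied by Powell \cite{Pow84} and by Diouane, Habiboullah and Orban \cite{DHO}.
In that setting the Hessians in an example can be prescribed freely.
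Here they must be produced by the algorithm from the values of one smooth function.
The analysis of DFO-LS \cite{CFMR} keeps both ingredients.
Chaudhry and Scheinberg \cite{CS}, and Chaudhry, Scheinberg and Sun \cite{CSS}, replace the criticality phase by a test comparing the model gradient with the radius, and also require bounded model Hessians.
We know of no earlier example in which an interpolation method with criticality and model-improvement phases fails because of the Hessians it generates.
Prescribing an orbit and then fitting a function to it is a standard technique.
Our cycles are in the spirit of Dai's example for BFGS \cite{Dai}, our planar example is in the spirit of McKinnon's for Nelder--Mead \cite{McK}, and our lower bound follows the approach of Cartis, Gould and Toint \cite{CGT10}.

\textbf{Further details of contributions.}
In the main example, $n-1$ interpolation points never move and the other two are replaced in turn.
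Every step is long and successful, so the geometry is never examined.
The simplex flattens faster than the predicted decrease decays, so the model gradient grows and the criticality phase is never entered.

Theorem~\ref{thm:lower} is a quantitative counterpart in the plane.
For suitable parameters and a suitable initial set, the algorithm needs order $\kappa_H\epsilon^{-2}$ iterations on problems with fixed smoothness constants, which matches \cite[Corollary 3.18]{CR}.
Theorem~\ref{thm:impl} treats the variant used in the implementation, which judges geometry by distances alone.
There the iterates converge, and the radius and model gradient vanish, at a point where the true gradient has norm one.

A stronger criticality test is proposed in \cite[Section 3.3.1]{CR} to obtain subsequential convergence without the Hessian bound.
Our main theorem shows that some such change is needed.
The bound is said there to remain necessary for the whole sequence of gradients to vanish; Theorem~\ref{thm:repair} shows that with the stronger test it is not.

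\textbf{Structure of paper.}
Section~\ref{sec:alg} recalls the algorithm.
Section~\ref{sec:main} contains the two cycling examples, the lower bound and the positive result.
Section~\ref{sec:impl} treats the implemented variant, and Section~\ref{sec:conc} lists what remains open.
Numbered references to \cite{CR} are to its arXiv version of October 2017.

\section{DFO-GN Algorithm}\label{sec:alg}
The problem is to minimize $f(x)=\frac12\|r(x)\|^2$, where $r:\R^n\to\R^m$.
Norms are Euclidean or spectral, $B(x,\Delta)$ is a closed ball, and $e_1,\dots,e_n$ are the coordinate vectors.
The \emph{coordinate stencil} is the set $\{0,e_1,\dots,e_n\}$, with starting point $0$.

\subsection{Linear Residual Models}
The method keeps a set $Y_k$ of $n+1$ affinely independent points, including the iterate $x_k$.
For $y\in Y_k$, the Lagrange polynomial $\ell_y$ is the affine function equal to $1$ at $y$ and $0$ at the other points.
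The set is \emph{$\Lambda$-poised} in a ball if it lies in the ball and every $|\ell_y|$ is at most $\Lambda$ there.
The residual and objective models are
\[
r(x_k)+J_ks=\sum_{y\in Y_k}\ell_y(x_k+s)\,r(y),\qquad m_k(s)=\tfrac12\|r(x_k)+J_ks\|^2 .
\]
We write $g_k=J_k^\top r(x_k)$ and $H_k=J_k^\top J_k$, and measure a step $s_k$ by
\[
R_k=\frac{f(x_k)-f(x_k+s_k)}{m_k(0)-m_k(s_k)} .
\]

\subsection{Full Algorithm Specification}
The following is Algorithm 1 of \cite{CR}.
It maintains radii $\rho\leq\Delta\leq\Delta_{max}$, with $\rho=\Delta$ initially.
Its parameters satisfy $\epsilon_C,\mu>0$, $0<\eta_1\leq\eta_2<1$, $0<\gamma_{dec}<1<\gamma_{inc}\leq\overline\gamma_{inc}$, $0<\alpha_1<\alpha_2<1$ and $\omega_C,\omega_S,\gamma_S\in(0,1)$.

\medskip\noindent\textbf{Algorithm 1} (iteration $k$; $x_{k+1}=x_k$ unless stated otherwise).
\begin{enumerate}
\item Build the model, with gradient $g$.
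\emph{Criticality phase:} if $\|g\|\leq\epsilon_C$, make the set $\Lambda$-poised in $B(x_k,\Delta)$ and rebuild the model; while $\Delta>\mu\|g\|$, multiply $\Delta$ by $\omega_C$ and do this again; then set $\rho\gets\min(\rho,\Delta)$.
Quantities at the end of this step carry the index $k$.
\item Compute a step $s_k$ that reduces $m_k$ in $\|s\|\leq\Delta_k$.
\item \emph{Safety phase:} if $\|s_k\|<\gamma_S\rho_k$, set $\Delta\gets\max(\rho_k,\omega_S\Delta_k)$, make the set $\Lambda$-poised in $B(x_k,\Delta)$ and go to step 6.
\item Set
\[
\Delta\gets\begin{cases}
\min(\max(\gamma_{inc}\Delta_k,\overline\gamma_{inc}\|s_k\|),\Delta_{max}),&R_k\geq\eta_2,\\
\max(\gamma_{dec}\Delta_k,\|s_k\|,\rho_k),&\eta_1\leq R_k<\eta_2,\\
\max(\min(\gamma_{dec}\Delta_k,\|s_k\|),\rho_k),&R_k<\eta_1.
\end{cases}
\]
\item If $R_k\geq\eta_1$ (\emph{successful}), let $x_{k+1}=x_k+s_k$ replace a point of $Y_k$ and end the iteration.
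Otherwise, if $Y_k$ is not $\Lambda$-poised in $B(x_k,\Delta_k)$ (\emph{model-improving}), make it $\Lambda$-poised in $B(x_k,\Delta)$ and end the iteration.
Otherwise (\emph{unsuccessful}), continue.
\item If $\Delta=\rho_k$, set $(\rho,\Delta)\gets(\alpha_1\rho_k,\alpha_2\rho_k)$.
\end{enumerate}

The theory allows any point to be replaced in step 5.
The implementation \cite[Section 4.2]{CR} replaces the point $y\in Y_k$ with the largest \emph{score}
\begin{equation}\label{eq:score}
|\ell_y(x_k+s_k)|\,\max\left(\frac{\|y-x_k\|^4}{\Delta_k^4},1\right).
\end{equation}
The \emph{default parameters} \cite[Section 5]{CR} include $\eta_1=\alpha_1=\omega_S=0.1$, $\eta_2=0.7$ and $\gamma_{dec}=\alpha_2=\gamma_S=0.5$.

The analysis in \cite{CR} uses the following conditions.

\begin{assumption}\label{ass:CR}
On the convex hull of $\bigcup_kB(x_k,\Delta_{max})$, the map $r$ and its Jacobian are bounded and the Jacobian is Lipschitz continuous.
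For some $\theta\in[\frac12,1]$, every step satisfies
\begin{equation}\label{eq:cauchy}
m_k(0)-m_k(s_k)\geq\theta\|g_k\|\min(\Delta_k,\pi_k),\qquad \pi_k:=\frac{\|g_k\|}{\max(\|H_k\|,1)} .
\end{equation}
\end{assumption}

Suppose also that $\gamma_S<2\theta/(1+\sqrt{1+2\theta})$ and $\|H_k\|\leq\kappa_H$ for all $k$.
Then $\nabla f(x_k)\to0$ \cite[Theorem 3.13]{CR}.
If $\epsilon_C$ is at least a fixed multiple of $\epsilon$, then $\|\nabla f(x_k)\|<\epsilon$ is reached in $\bigO(\kappa_H\epsilon^{-2})$ iterations, for fixed dimension and smoothness constants \cite[Corollary 3.18]{CR}.

\subsection{Conventions for the Examples}
\begin{assumption}\label{ass:ex}
The step $s_k$ minimizes $m_k$ exactly in the trust region, the replaced point maximizes \eqref{eq:score}, the initial radii equal $1$, and $\gamma_S\leq\frac34$.
\end{assumption}

Exact steps satisfy \eqref{eq:cauchy} with $\theta=\frac12$.
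Other initial radii are obtained by rescaling $x$.
The bound on $\gamma_S$ covers the default and all values allowed by the theory.

\begin{lemma}\label{lem:long}
Let the initial radii be $1$ and the steps exact.
Suppose that in each of the iterations $0,\dots,k$ the criticality phase is not entered, and the model has a unique unconstrained minimizer $s$, with $\gamma_S\leq\|s\|\leq1$ and ratio at least $\eta_1$.
Then each of these iterations takes the step $s$ and is successful, and $\rho=1\leq\Delta$ throughout.
\end{lemma}
\begin{proof}
If $\rho=1\leq\Delta$, then $s$ is feasible and does not trigger the safety phase.
A successful iteration leaves $\rho$ unchanged and keeps $\Delta\geq\rho$.
\end{proof}

In the three non-convergence examples we prescribe $r$ only near finitely many disjoint compact sets.
We complete it with smooth cutoff functions so that $r(x)=(x-x^*,0)$ outside a bounded set and near some distant point $x^*$.
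This gives a zero-residual problem with bounded level sets.
Since $r$ is at least $C^2$ and $f(x_k)$ is nonincreasing, Assumption~\ref{ass:CR} holds.

\section{Non-convergence and complexity results}\label{sec:main}
We first compute the Gauss-Newton step when most of the interpolation points are fixed.
We then use it in the two cycling examples, beginning with the simpler one.

\subsection{Interpolation with Fixed Points}
Split an interpolation set into $d$ \emph{free points} $x^1,\dots,x^d$ and $n+1-d$ \emph{anchors}, and let $F$ be the affine hull of the anchors.
Let $u:\R^n\to\R^{n-d}$ be an affine map whose restriction to $F$ is bijective.
Every $x$ can be written as
\[
x=P(x)+p(x),\qquad P(x)\in F,\quad u(P(x))=u(x).
\]
The map $p$ is affine and vanishes on $F$.
Throughout, $w=(1,0,0,0,0)\in\R^5$.

\begin{lemma}\label{lem:anchor}
Suppose that $r(y)=(u(y),w)$ at every anchor $y$, and that
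\[
r(x^j)=\bigl(u(x^j)-b_j,\ w+d_j\bigr),\qquad j=1,\dots,d,
\]
with linearly independent $d_j\in\R^5$.
Then the objective model is minimized over $\R^n$ at a unique point $x^+$.
The values $\ell_j=\ell_{x^j}(x^+)$ minimize $\frac12\|w+\sum_j\ell_jd_j\|^2$, this minimum is the least value of the model, and
\begin{equation}\label{eq:update}
u(x^+)=\sum_j\ell_jb_j,\qquad p(x^+)=\sum_j\ell_j\,p(x^j).
\end{equation}
The model Jacobian maps $p(x^j)$ to $(-b_j,d_j)$.
\end{lemma}
\begin{proof}
The affine map
\[
x\mapsto\Bigl(u(x)-\sum_j\ell_{x^j}(x)b_j,\ \ w+\sum_j\ell_{x^j}(x)d_j\Bigr)
\]
agrees with $r$ on the interpolation set, so it is the residual model.
The common zero set of the $\ell_{x^j}$ is $F$.
Hence $u,\ell_{x^1},\dots,\ell_{x^d}$ form a system of affine coordinates.
We can therefore minimize the second block over the last $d$ coordinates, and then choose $u$ to make the first block zero.
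The formula for $p(x^+)$ holds because $p$ equals its own interpolant.
For the last claim, subtract the model residual at $P(x^j)$ from that at $x^j$.
\end{proof}

The Lagrange values of the anchors are determined by the nonsingular system
\begin{equation}\label{eq:anchorvalues}
\sum_{y\text{ anchor}}\ell_y(x^+)\,(u(y),1)=(u(x^+),1)-\sum_j\ell_j\,(u(x^j),1).
\end{equation}

We need two curves in $\R^5$.
Given $\lambda\in(0,1)$, let $\phi\in C^\infty(\R)$ equal $\sqrt{1-\lambda-2a^2}$ for small $|a|$, and put
\[
D_0(a)=\bigl(-a^2,\,a^2,\,\sqrt\lambda\,a,\,a\phi(a),\,0\bigr),\qquad
D_1(a)=\bigl(-a^2,\,-a^2,\,\sqrt\lambda\,a,\,0,\,a\phi(a)\bigr).
\]
For small $|a|$ and $|a'|$, and $\sigma\in\{0,1\}$,
\begin{equation}\label{eq:gram}
\|D_\sigma(a)\|^2=a^2,\qquad w^\top D_\sigma(a)=-a^2,\qquad D_0(a)^\top D_1(a')=\lambda aa' .
\end{equation}
In the next two proofs, $\delta>0$ is a small number chosen after the other data and after the neighbourhoods on which $r$ is prescribed.
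All $\bigO(\delta)$ terms are uniform in $k$.

\subsection{Failure without the Criticality Phase}
\begin{theorem}\label{thm:crit}
Delete the criticality phase from Algorithm 1, fix its parameters, and let Assumption~\ref{ass:ex} hold.
For every $n\geq5$ there is a zero-residual problem $r\in C^\infty(\R^n,\R^{n+4})$ with bounded level sets such that, from every initial set sufficiently close to the coordinate stencil,
\begin{enumerate}
\item[(i)] every iteration is successful and $\sup_k\|H_k\|<\infty$;
\item[(ii)] the even and odd iterates converge to two distinct points, and $\nabla f(x_k)$ has a nonzero limit.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $\lambda$ small and $\nu$ large, so that $M=3+\nu^2(1+\lambda)^2$ satisfies $M(1-\lambda^2)/(M+1)>\eta_1$.
The anchors are $e_1,\dots,e_n$.
Let $c=(e_1+\dots+e_5)/5$ and $v=(\nu,0,\dots,0)\in\R^{n-1}$.
Fix an affine bijection $u:F\to\R^{n-1}$ with $u(c)=0$, and extend it affinely by $u(0)=\delta v$.
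Set $r=(u,w)$ near the anchors.
Near $0$ and $2c$, set
\[
r(x)=\bigl(u(x)+\lambda av,\ \ w-D_0(a)+u_2(x)w\bigr),\qquad a=u_1(x)/\nu .
\]

Start from the coordinate stencil.
We claim that $Y_k$ consists of the anchors and $x_k$, with
\begin{equation}\label{eq:orbit1}
u(x_k)=a_kv,\qquad a_k=\delta\lambda^k,\qquad p(x_k)=(-1)^kp(x_0).
\end{equation}
These formulas imply $x_k=c-(-1)^kc+\bigO(\delta)$.
Suppose the claim holds for $k$.
By \eqref{eq:gram}, $\|w-\ell D_0(a_k)\|^2=1+(2\ell+\ell^2)a_k^2$, which is least at $\ell=-1$.
Then \eqref{eq:update} shows that the model minimizer satisfies \eqref{eq:orbit1} for $k+1$.
The step has length $2/\sqrt5+\bigO(\delta)\in(\frac34,1)$.
We have $2f(x_k)=1+Ma_k^2$, and twice the model minimum is $1-a_k^2$.
So the ratio is $M(1-\lambda^2)/(M+1)>\eta_1$, and Lemma~\ref{lem:long} applies.

By \eqref{eq:anchorvalues}, the anchor $e_i$ has Lagrange value $2c_i+\bigO(\delta)$.
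For $i\leq5$ it is at distance $1$ from both $0$ and $2c$.
Since $\Delta_k\geq1$, every anchor has score at most $\frac25+\bigO(\delta)$, while $x_k$ has score $1$.
So $x_k$ is replaced, and the claim follows.

Each $Y_k$ is within $\bigO(\delta)$ of one of two nondegenerate simplices, so $H_k$ is bounded.
By \eqref{eq:orbit1}, the even and odd iterates converge to points where $u=0$.
Near these points $f=\frac12+u_2+\bigO(\|u\|^2)$, so $\nabla f(x_k)\to\nabla u_2\neq0$.

Now fix $r$ and perturb all the initial points slightly, defining $F$ and $p$ from the perturbed anchors.
The first iteration depends continuously on the points, and the inequalities that govern it are strict.
By \eqref{eq:update}, $u(x_1)$ is exactly a multiple of $v$.
The induction therefore applies from $k=1$, with slightly changed values of $a_1$ and $p(x_1)$.
\end{proof}

\subsection{Failure of the Complete Algorithm}
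In Theorem~\ref{thm:crit} the predicted decrease tends to zero and $H_k$ is bounded, so $g_k\to0$ and a criticality phase would intervene.
We now use a second free point to flatten the simplex, which makes $g_k$ large.

\begin{theorem}\label{thm:main}
Fix the parameters of Algorithm 1 and let Assumption~\ref{ass:ex} hold.
There is an $n_0$ with the following property.
For every $n\geq n_0$ there is a zero-residual problem $r\in C^\infty(\R^n,\R^{n+3})$ with bounded level sets such that, from every initial set sufficiently close to the coordinate stencil,
\begin{enumerate}
\item[(i)] every iteration is successful and the criticality phase is never entered;
\item[(ii)] $\|g_k\|\to\infty$ and $\|H_k\|\to\infty$;
\item[(iii)] the even and odd iterates converge to two distinct points, and $\nabla f(x_k)$ has a nonzero limit.
\end{enumerate}
If $\eta_1\leq\frac13$ and $\gamma_S\leq\frac12$, as for the default parameters, one can take $n_0=5$.
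\end{theorem}
\begin{proof}
\emph{Step 1: constants.}
We need $n\geq5$, numbers $\lambda,q\in(0,1)$ and a point $c$ in the affine hull of $e_2,\dots,e_n$ such that
\begin{equation}\label{eq:constants}
\begin{gathered}
1-\lambda^2>\eta_1,\qquad q<\lambda^4,\qquad (1-q)\max_i|c_i|<q,\\
\gamma_S<\|te_1+(1-t)c\|<1\quad\text{for all }t\in[0,q].
\end{gathered}
\end{equation}
If $\eta_1\leq\frac13$ and $\gamma_S\leq\frac12$, take $\lambda=\frac45$, $q=\frac25$ and $c=(e_2+e_3)/2$.
The squared norm in the last condition is then $t^2+(1-t)^2/2\in[\frac13,\frac12]$.
In general, choose $\lambda$ and then $q<\min(\lambda^4,\frac1{10})$.
Let $c$ have $2N$ nonzero entries
\[
\frac1{2N}\pm\sqrt{\frac{0.81-1/(2N)}{2N}},
\]
with $N$ of each sign choice.
They sum to $1$ and give $\|c\|=0.9$, so \eqref{eq:constants} holds for large $N$.

\emph{Step 2: the residuals.}
Put $q_0=1$ and $q_1=q$.
For $\sigma\in\{0,1\}$, let $v_\sigma=(\lambda^\sigma,\nu_\sigma,0,\dots,0)\in\R^{n-2}$.
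Since $q_\sigma\neq\lambda^2$, for every large $M$ there are $\nu_0,\nu_1>0$ with
\begin{equation}\label{eq:M}
(1-\lambda^2/q_\sigma)^2\|v_\sigma\|^2+q_\sigma^{-2}-2q_\sigma^{-1}=M,\qquad\sigma=0,1 .
\end{equation}
Fix $M$ so large that $R:=M(1-\lambda^2)/(M+\lambda^{-2})>\eta_1$.

The anchors are $e_2,\dots,e_n$, and the initial free points are $x_0=0$ and $x_{-1}:=e_1$.
Fix an affine bijection $u:F\to\R^{n-2}$ with $u(c)=0$.
Extend it affinely by $u(x_0)=\delta v_0$ and $u(x_{-1})=\delta\lambda^{-1}v_1$.
The set $K_0=\{0\}$, the segment $K_1=[e_1,c]$ and the set of anchors are disjoint.
Set $r=(u,w)$ near the anchors.
Near $K_\sigma$, set
\begin{equation}\label{eq:r}
r(x)=\Bigl(u(x)-\frac{\lambda^2a(x)}{q_\sigma}v_\sigma,\ \ w+\frac{D_\sigma(a(x))}{q_\sigma}+u_3(x)w\Bigr),\qquad a(x)=\frac{u_1(x)}{\lambda^\sigma}.
\end{equation}

\emph{Step 3: one Gauss-Newton step.}
Suppose that the free points are $x^0$ near $K_0$ and $x^1$ near $K_1$, that $u_3$ vanishes at both, and that $A_\sigma:=a(x^\sigma)$ is small and positive.
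Write their Lagrange values at the model minimizer as $q_\sigma\tau_\sigma$.
By Lemma~\ref{lem:anchor}, $(\tau_0,\tau_1)$ minimizes $\|w+\tau_0D_0(A_0)+\tau_1D_1(A_1)\|^2$.
By \eqref{eq:gram}, the normal equations are
\begin{equation}\label{eq:normal}
\tau_0A_0+\lambda\tau_1A_1=A_0,\qquad \lambda\tau_0A_0+\tau_1A_1=A_1 .
\end{equation}
By \eqref{eq:update}, $u(x^+)=\lambda^2(\tau_0A_0v_0+\tau_1A_1v_1)$.
Whatever the value of $A_1$, the first normal equation gives
\begin{equation}\label{eq:lock}
u_1(x^+)=\lambda^2A_0 .
\end{equation}
If moreover $A_{1-\sigma}=\lambda A_\sigma$, the solution of \eqref{eq:normal} is $\tau_\sigma=1$, $\tau_{1-\sigma}=0$.
In that case twice the model minimum is $1-A_\sigma^2$, and
\begin{equation}\label{eq:step}
\ell_{x^\sigma}(x^+)=q_\sigma,\quad \ell_{x^{1-\sigma}}(x^+)=0,\quad u(x^+)=\lambda^2A_\sigma v_\sigma,\quad p(x^+)=q_\sigma p(x^\sigma).
\end{equation}

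\emph{Step 4: the orbit.}
Start from the coordinate stencil and, for now, ignore the criticality phase.
Let $a_k=\delta\lambda^k$.
We claim that $Y_k$ consists of the anchors, $x_{k-1}$ and $x_k$, with
\begin{equation}\label{eq:orbit2}
u(x_k)=a_kv_{k\bmod2},\qquad p(x_{2j})=p(x_0),\qquad p(x_{2j-1})=q^jp(x_{-1}).
\end{equation}
These formulas hold for $x_{-1}$ and $x_0$.
They give $P(x_k)=c+\bigO(\delta)$, and hence
\begin{equation}\label{eq:where}
x_{2j}=\bigO(\delta),\qquad x_{2j-1}=q^je_1+(1-q^j)c+\bigO(\delta).
\end{equation}
So the even and odd points lie where \eqref{eq:r} applies, with $\sigma=0$ and $\sigma=1$ respectively, and $a(x_k)=a_k$.

Suppose the claim holds up to $k$, and let $\sigma$ be the parity of $k-1$.
Since $a_k=\lambda a_{k-1}$, \eqref{eq:step} shows that the model minimizer satisfies \eqref{eq:orbit2} for $k+1$.
By \eqref{eq:where} and \eqref{eq:constants}, the step length lies in a fixed compact subinterval of $(\gamma_S,1)$.
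By \eqref{eq:gram} and \eqref{eq:M}, $2f(x_i)=1+Ma_i^2$ at every point of the orbit.
Twice the model minimum is $1-a_{k-1}^2$, so the ratio equals $R$, and Lemma~\ref{lem:long} applies.

It remains to check which point is replaced.
The score of $x_k$ is $0$ and that of $x_{k-1}$ is at least $q_\sigma$.
By \eqref{eq:anchorvalues}, the anchor $e_i$ has Lagrange value $(1-q_\sigma)c_i+\bigO(\delta)$.
If $\sigma=0$, its score is $\bigO(\delta)$.
If $\sigma=1$, then $x_k=\bigO(\delta)$ and $\Delta_k\geq1$, so its score is at most $(1-q)|c_i|+\bigO(\delta)<q$.
In both cases $x_{k-1}$ is replaced, which proves the claim.

By \eqref{eq:orbit2}, the odd iterates converge to $c$ and the even iterates to $c+p(x_0)$.
At both limits $u=0$, and nearby $f=\frac12+u_3+\bigO(\|u\|^2)$.
Hence $\nabla f(x_k)\to\nabla u_3\neq0$.

\emph{Step 5: the criticality phase.}
Let $i$ be the odd member of $\{k-1,k\}$.
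By Lemma~\ref{lem:anchor}, $qJ_kp(x_i)=(-\lambda^2a_iv_1,\,D_1(a_i))$.
Taking the inner product with $r(x_k)$ and using \eqref{eq:gram},
\[
q\,g_k^\top p(x_i)=\begin{cases}
a_k^2\bigl[\lambda^2(\lambda^2/q-1)\|v_1\|^2+q^{-1}-1\bigr],&k\text{ odd},\\[2pt]
-a_k^2\bigl[\lambda(1-\lambda^2)v_0^\top v_1+\lambda^{-2}-1\bigr],&k\text{ even}.
\end{cases}
\]
Both brackets are at least $\lambda^{-2}-1$.
Since $\|p(x_i)\|\leq q^{k/2}\|p(x_{-1})\|$, there is a $C>0$ with
\begin{equation}\label{eq:gradient}
\|g_k\|\geq C(\lambda^4/q)^{k/2}\qquad\text{for all }k\geq0 .
\end{equation}
This tends to infinity, and so does $\|H_k\|\geq\|g_k\|^2/\|r(x_k)\|^2$.
Multiplying $r$ by a constant $L$ changes no step, ratio or score, and multiplies $g_k$ by $L^2$.
Choose $L$ so that \eqref{eq:gradient} holds with $C>2\epsilon_C$.
The criticality phase is then never entered, and the orbit above is the run of Algorithm 1.

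\emph{Step 6: perturbations.}
Fix $r$ and perturb all the initial points, defining $F$ and $p$ from the perturbed anchors.
Iterations $0,\dots,4$ depend continuously on the points.
The inequalities that govern them are strict and hold for all $\Delta_k\geq1$, so they persist.
By \eqref{eq:update}, $u_3$ vanishes exactly at every new point.
Step 3 therefore applies from iteration $2$ onwards.
At iteration $2$, \eqref{eq:lock} gives $a(x_3)=\lambda a(x_2)$ exactly.
So \eqref{eq:step} applies at iteration $3$, and then at iteration $4$, giving
\[
u(x_4)=\lambda^2a(x_2)v_0,\qquad u(x_5)=\lambda^3a(x_2)v_1 .
\]
From here the induction of Step 4 resumes.
Only $F$, $a_4$, $p(x_4)$ and $p(x_5)$ have changed, by amounts that vanish with the perturbation.
By the explicit formulas, the later iterates and Lagrange values change by amounts that vanish uniformly in $k$.
The later ratios still equal $R$, and \eqref{eq:gradient} holds with $C/2$.
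All the conclusions follow.
\end{proof}

\begin{remark}
The radii are bounded and $\inf_k\|g_k\|$ can be made as large as we wish.
So the example also defeats Algorithm 1 if the criticality phase is entered when $\|g_k\|\leq\Delta_k/\mu$, as in \cite{GJV}.
The same holds if acceptance requires $\|g_k\|$ to exceed a multiple of $\Delta_k$, as in \cite{CS,CSS}.
There is no conflict with those papers, which assume bounded model Hessians.
\end{remark}

\subsection{Worst-Case Complexity}
Next we show that large model Hessians can cost as much as the upper bound allows, even when the derivatives of $r$ are of order one.

\begin{theorem}\label{thm:lower}
There are absolute constants $\kappa_0$ and $C$ with the following property.
Let $\kappa\geq\kappa_0$ and $0<\epsilon\leq\frac12$.
Run Algorithm 1 under Assumption~\ref{ass:ex} with $\epsilon_C=\epsilon$ and $\Delta_{max}=1$.
Then there are an initial set and a map $r\in C^\infty(\R^2,\R^3)$, bounded by $C$ together with its first two derivatives, such that the first index with $\|\nabla f(x_k)\|<\epsilon$ is
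\[
N=\left\lfloor\frac{\kappa}{1024\,\epsilon^2}\right\rfloor,
\]
and $\|H_k\|\leq\kappa$ for all $k<N$.
The same holds for any $\Delta_{max}\geq1$ if, instead of using \eqref{eq:score}, one replaces the point furthest from $x_k$.
\end{theorem}
\begin{proof}
Put $h=32\epsilon/\kappa$ and $\tau=4\epsilon h$, so that $N\tau\leq\frac18$ and $Nh^2\leq1/\kappa$.
Below, $o(1)$ refers to $\kappa\to\infty$, uniformly in $\epsilon$ and $k$.
Identify $\R^2$ with $\mathbb{C}$, and for $-2\leq k\leq N$ let
\[
\zeta=e^{-h^2+ih},\qquad x_k=\frac{\zeta^k}{\zeta-1},\qquad s_k=\zeta^k .
\]
Then $x_{k+1}=x_k+s_k$ and $|s_k|=1+o(1)$, with $|s_k|\leq1$ for $k\geq0$.
Also $s_k=as_{k-1}-bs_{k-2}$, where $a=2\operatorname{Re}\zeta=2+o(1)$ and $b=|\zeta|^2=1+o(1)$.

For $j\geq1$ we have $|\zeta^j-1|\geq\sin h$.
This follows from the argument of $\zeta^j$ if $jh\leq\pi$, and from $|\zeta^j|\leq e^{-\pi h}$ otherwise.
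So the points $x_k$ are at mutual distance at least $1-o(1)$.

Define
\[
c=\frac{a+b}{1+a+b}=\tfrac34+o(1),\qquad \nu=a-bc=(1+a)c-b=\tfrac54+o(1),
\]
and $E_k=1-k(1+2\nu)\tau\in(\frac12,2)$.
For $0\leq k\leq N$, choose $d,d',\bar v\in\R^3$ with
\[
\|d\|^2=\|d'\|^2=\tau,\qquad d^\top d'=c\tau,\qquad \bar v\perp d,d' ,
\]
where the length of $\bar v$ makes $v:=\bar v-ad+bd'$ satisfy $\|v\|^2=E_k$.
Then $v^\top d=(v-d)^\top d'=-\nu\tau$, so $\|v-d\|^2=E_{k-1}$ and $\|v-d-d'\|^2=E_{k-2}$.
In the triple $(v-d-d',v-d,v)$, the first two vectors have the same norms and distance as the last two of the preceding triple.
Applying orthogonal maps in turn, we obtain one sequence $v_{-2},\dots,v_N$ whose $k$th triple is $(v_{k-2},v_{k-1},v_k)$.

Let $\chi$ be a fixed smooth cutoff, equal to $1$ near $0$ and supported in $B(0,\frac14)$, and set
\[
r(x)=\chi(x-x_N)v_N+\sum_{k=-2}^{N-1}\chi(x-x_k)\bigl(1+\operatorname{Re}(x-x_k)\bigr)v_k .
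\]
The supports are disjoint, so the derivative bounds hold.
We have $r(x_k)=v_k$, $\|\nabla f(x_k)\|=E_k>\epsilon$ for $k<N$, and $\nabla f(x_N)=0$.

Take $Y_0=\{x_{-2},x_{-1},x_0\}$, and suppose $Y_k=\{x_{k-2},x_{k-1},x_k\}$ with $k<N$.
Then $J_ks_{k-1}=d$ and $J_ks_{k-2}=d'$, so $J_k$ has rank two.
The vector $v_k+J_ks_k=\bar v$ is orthogonal to its range, so $s_k$ is the unique model minimizer.
Moreover,
\[
R_k=\frac{1+2\nu}{a^2+b^2-2abc}=\tfrac74+o(1),\qquad
\|g_k\|\geq\frac{v_k^\top(d'-d)}{|s_{k-2}-s_{k-1}|}=\frac{c\tau}{(1+o(1))h}=(3+o(1))\epsilon .
\]
So Lemma~\ref{lem:long} applies.
The matrix $S$ with columns $s_{k-1},s_{k-2}$ has $\|S^{-1}\|^2\leq\|S\|_F^2/(\det S)^2=(2+o(1))h^{-2}$.
Hence $\|H_k\|\leq2\tau\|S^{-1}\|^2\leq(\frac12+o(1))\kappa$.

Finally, the Lagrange values of $x_k,x_{k-1},x_{k-2}$ at $x_{k+1}$ are $1+a$, $-a-b$ and $b$.
With $\Delta_k=1$, their scores are $3+o(1)$, $3+o(1)$ and $16+o(1)$.
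So $x_{k-2}$ is replaced, and it is also the furthest point.
This completes the induction.
\end{proof}

\subsubsection{Removing the Hessian Bound}
The test of \cite[Section 3.3.1]{CR} looks at $\pi_k$ from \eqref{eq:cauchy}, rather than at $\|g_k\|$.
It restores the full conclusion of \cite[Theorem 3.13]{CR}.

\begin{theorem}\label{thm:repair}
Replace $\|g\|$ by $\|g\|/\max(\|H\|,1)$ in both tests of step 1 of Algorithm 1, where $H$ is the current model Hessian.
Suppose that Assumption~\ref{ass:CR} holds and $\gamma_S\leq\theta$.
Then every run with infinitely many iterations satisfies $\nabla f(x_k)\to0$, with no assumption on $\|H_k\|$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\section{Implementation}\label{sec:impl}
In the cycling examples $\rho_k$ never decreases, so a solver would stop only when its budget ran out.
We now show that the simplifications in \cite[Section 4]{CR} can also produce a false signal of convergence.

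\subsection{Simplified Geometry Test}
The \emph{practical variant} is Algorithm 1 with two changes.
It has no criticality phase.
In place of checking $\Lambda$-poisedness, it takes a geometry step only if some interpolation point is further than $\beta\Delta_k$ from $x_k$.
We allow any $\beta\geq\frac32$.

The implementation also treats trial points with $R_k<\eta_1$ differently, and always moves to the best point found.
Neither feature affects the example below.
Its schedule for $\rho_k$ is discussed in Remark~\ref{rem:rho}.

\subsection{Convergence to a Nonstationary Point}
\begin{theorem}\label{thm:impl}
Run the practical variant under Assumption~\ref{ass:ex}, with the default parameters and no stopping test.
There is a zero-residual problem $r\in C^2(\R^2,\R^3)$ with bounded level sets such that the following holds for every $\xi$ near $0$.
From $x_0=\xi$ and $Y_0=\{\xi,\xi+e_1,\xi+e_2\}$, every evaluated trial point is accepted, no geometry step is taken, and
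\[
\rho_k\to0,\qquad\Delta_k\to0,\qquad g_k\to0,\qquad x_k\to\bar x=(4,-\tfrac4{15}),\qquad\text{but}\quad\nabla f(\bar x)=(0,1).
\]
\end{theorem}
\begin{proof}
\emph{Step 1: the points.}
Apart from the starting point, the distinct iterates will be $z_1,z_2,\dots$, where
\[
z_j=\Bigl(4-4\bigl(\tfrac45\bigr)^j,\ -\tfrac4{15}+\tfrac4{15}\bigl(-\tfrac12\bigr)^j\Bigr),\qquad
\hat s_j:=z_{j+1}-z_j=\Bigl(\tfrac45\bigl(\tfrac45\bigr)^j,\ -\tfrac25\bigl(-\tfrac12\bigr)^j\Bigr).
\]
Here $z_0=0$, $z_1=(0.8,-0.4)$ and $z_2=(1.44,-0.2)$.
Any three consecutive points are affinely independent, and
\begin{align}
z_1&=0.6\,z_0+0.8\,e_1-0.4\,e_2,\label{eq:z1}\\
z_2&=1.8\,z_1-1.32\,z_0+0.52\,e_2,\label{eq:z2}\\
z_{j+1}&=1.3\,z_j+0.1\,z_{j-1}-0.4\,z_{j-2},\qquad j\geq2.\label{eq:zj}
\end{align}
In each line the coefficients sum to $1$, so they are Lagrange values.
For $j\geq2$, the vector $z_j-z_{j-2}$ is obtained from $\hat s_j$ by multiplying its components by $\frac{45}{16}$ and $2$.
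The second component of $\hat s_j$ is then at most a fifth of the first in modulus.
Hence
\begin{equation}\label{eq:lengths}
\tfrac12\|\hat s_j\|\leq\|\hat s_{j+1}\|\leq\|\hat s_j\|\quad(j\geq0),\qquad
\tfrac{11}4\|\hat s_j\|\leq\|z_j-z_{j-2}\|\leq3\|\hat s_j\|\quad(j\geq2).
\end{equation}

\emph{Step 2: the residuals.}
For $0<|\lambda|<\frac{16}{25}$, let $\alpha=\log|\lambda|/\log\frac45>2$.
Define $\psi_\lambda(t)=0$ for $t\leq0$, and for $t>0$ let
\[
\psi_\lambda(t)=\begin{cases}t^\alpha,&\lambda>0,\\ t^\alpha\cos\bigl(\pi\log t/\log\tfrac45\bigr),&\lambda<0.\end{cases}
\]
Then $\psi_\lambda\in C^2(\R)$, $\psi_\lambda'(0)=0$ and $\psi_\lambda((\frac45)^j)=\lambda^j$.
Let $\lambda_-=-0.594\ldots$ and $\lambda_+=0.517\ldots$ be the roots of $13\lambda^2+\lambda-4$.
Near the compact set $\{\bar x,z_1,z_2,\dots\}$, define
\[
r(x)=\Bigl(\psi_{\lambda_-}(t),\ \ \psi_{\lambda_+}(t),\ \ 1+e_2^\top x+\tfrac4{15}\bigl(1-\psi_{-1/2}(t)\bigr)\Bigr),\qquad t=1-\tfrac14e_1^\top x .
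\]
Write $r=(\tilde r,r_3)$.
Then $\tilde r(z_j)=(\lambda_-^j,\lambda_+^j)$ and $r_3(z_j)=1$ for $j\geq1$, and $\nabla f(\bar x)=(0,1)$.

That compact set lies in the half-plane $e_2^\top x\leq-\frac15$, so $r$ can be prescribed separately near $0$, $e_1$ and $e_2$.
There we put $r_3=1$.
For small $\xi$, define $\tilde r(\xi)$, then $\tilde r(\xi+e_2)$, then $\tilde r(\xi+e_1)$, by requiring the affine interpolant of $\tilde r$
\begin{itemize}
\item on $\{\xi,z_1,z_2\}$ to vanish at $z_3$;
\item on $\{\xi,z_1,\xi+e_2\}$ to vanish at $z_2$;
\item on $\{\xi,\xi+e_1,\xi+e_2\}$ to vanish at $z_1$.
\end{itemize}
At $\xi=0$ the unknown values have coefficients $-0.4$, $0.52$ and $0.8$.
These are nonzero, so the definitions are smooth in $\xi$.
At $\xi=0$ they give
\[
\tilde r(0)=(1,1),\qquad \tilde r(e_2)=\tfrac1{13}(33-45\lambda_-,\ 33-45\lambda_+),\qquad \tilde r(e_1)=\tfrac12\tilde r(e_2)-\tfrac34(1,1).
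\]
The first components of the last two vectors exceed $1.5$, so $\xi$ is the best initial point.

\emph{Step 3: steps and ratios.}
By \eqref{eq:zj} and the choice of $\lambda_\pm$, the interpolant of $\tilde r$ on $\{z_{j-2},z_{j-1},z_j\}$ vanishes at $z_{j+1}$.
Each interpolant considered so far takes the value $0$ and two linearly independent values, so it is a bijection of $\R^2$.
The model of $r_3$ is the constant $1$.
In each case, therefore, the next point $z_{j+1}$ is the unique model minimizer, with model value $\frac12$.
For $\xi=0$, the ratio for the step to $z_{j+1}$ is
\[
1-\frac{\lambda_-^{2j+2}+\lambda_+^{2j+2}}{\lambda_-^{2j}+\lambda_+^{2j}}\in\Bigl[1-\lambda_-^2,\ 1-\tfrac{105}{338}\Bigr]\subset(0.64,0.69),
\]
where we used $\lambda_-^2>\lambda_+^2$ and $\lambda_-^2+\lambda_+^2=\frac{105}{169}$.
Only the first ratio depends on $\xi$.
So all the ratios lie strictly between $\eta_1$ and $\eta_2$.

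\emph{Step 4: radii and replacements.}
Take $\xi=0$.
The steps $\hat s_0,\hat s_1,\hat s_2$ have lengths in $(\frac12,1)$, so $\rho=\Delta=1$ in the first three iterations.
By \eqref{eq:z1}, the first iteration replaces $e_1$.
By \eqref{eq:z2}, the second replaces $e_2$, whose score is $0.52\cdot2.6^2>3.5$, against $1.8$ and $1.32$.

We claim that every later iteration starts with a set $\{z_{j-2},z_{j-1},z_j\}$, the iterate $z_j$, and radii such that
\begin{equation}\label{eq:inv}
\|\hat s_j\|\leq\Delta\leq\max(2\|\hat s_j\|,\rho),\qquad\rho\leq4\|\hat s_j\| .
\end{equation}
This holds at the third iteration, with $j=2$.
When it holds, the computed step is $\hat s_j$, and there are two cases.

If $\|\hat s_j\|\geq\rho/2$, the step is evaluated and accepted, and $\Delta\leq2\|\hat s_j\|$.
By \eqref{eq:lengths}, the score of $z_{j-2}$ is at least $0.4(\frac{11}8)^4>1.4$, while that of $z_j$ is $1.3$.
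The point $z_{j-1}$ is closer to $z_j$ than $z_{j-2}$ is, and has a smaller absolute Lagrange value.
So $z_{j-2}$ is replaced.
The new radius is $\max(\|\hat s_j\|,\rho)$, and \eqref{eq:lengths} gives \eqref{eq:inv} for $j+1$.

If $\|\hat s_j\|<\rho/2$, then $\Delta=\rho$ and the safety phase is called.
All the points are within $3\|\hat s_j\|<\frac32\Delta$ of $z_j$, so the set is left alone.
The radii $(\rho,\Delta)$ become $(\rho/10,\rho/2)$.
This preserves \eqref{eq:inv}, and the next iteration falls in the first case.

The claim follows, and with it $x_k\to\bar x$ and $\rho_k,\Delta_k\to0$.
The inverse of the matrix with columns $\hat s_{j-1},\hat s_{j-2}$ has norm $\bigO(2^j)$, and $\tilde r(z_j)=\bigO(|\lambda_-|^j)$.
So the model gradient at $z_j$ is $\bigO((2\lambda_-^2)^j)$, which tends to zero.
Finally, for small $\xi\neq0$, the strict inequalities in the first three iterations persist.
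After them the state is $\{z_1,z_2,z_3\}$ with $\rho=\Delta=1$, exactly as for $\xi=0$.
\end{proof}

\begin{remark}\label{rem:rho}
The invariant \eqref{eq:inv} is preserved if a reduction of $\rho$ is postponed.
It is also preserved if $\rho$ is reduced to any smaller value $\rho'$ and $\Delta$ is set to $\max(\rho/2,\rho')$.
So the points visited do not depend on the reduction schedule.
A stopping test on $\rho_k$ reports convergence, and tightening its tolerance only moves the answer towards $\bar x$.
\end{remark}

\section{Concluding Remarks}\label{sec:conc}
DFO-GN examines its interpolation set only when a step is short, a step fails, or the model gradient is small.
Theorem~\ref{thm:main} shows that all three signals can be absent forever while the true gradient stays away from zero.
A convergence theorem under smoothness assumptions alone therefore requires a change to the algorithm, and Theorem~\ref{thm:repair} shows that a small change is enough.

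Our examples concern exact arithmetic and exact subproblem solutions.
We make no claim about runs in floating point or with truncated subproblem solvers.
The failures are stable under perturbation of the initial data, but we have not shown stability under perturbation of $r$.
At all our nonstationary limit points the Jacobian is rank-deficient.
We leave open whether a uniform full-rank condition rules out failure, and whether Theorem~\ref{thm:main} holds for $2\leq n\leq4$.

\begin{thebibliography}{99}
\bibitem{CFMR} C.~Cartis, J.~Fiala, B.~Marteau and L.~Roberts, \emph{Improving the flexibility and robustness of model-based derivative-free optimization solvers}, ACM Trans. Math. Softw., 45 (2019), article 32.
\bibitem{CGT10} C.~Cartis, N.~I.~M. Gould and Ph.~L. Toint, \emph{On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems}, SIAM J. Optim., 20 (2010), pp.~2833--2852.
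\bibitem{CR} C.~Cartis and L.~Roberts, \emph{A derivative-free Gauss-Newton method}, arXiv:1710.11005, 2017; Math. Program. Comput., 11 (2019), pp.~631--674.
\bibitem{CS} A.~Chaudhry and K.~Scheinberg, \emph{On complexity of model-based derivative-free methods}, arXiv:2510.14935, 2025.
\bibitem{CSS} A.~Chaudhry, K.~Scheinberg and S.~Sun, \emph{Powell-style model-based derivative-free optimization with complexity guarantees}, arXiv:2609.09441, 2026.
\bibitem{CGT00} A.~R. Conn, N.~I.~M. Gould and Ph.~L. Toint, \emph{Trust-Region Methods}, SIAM, Philadelphia, 2000.
\bibitem{CSV} A.~R. Conn, K.~Scheinberg and L.~N. Vicente, \emph{Introduction to Derivative-Free Optimization}, SIAM, Philadelphia, 2009.
\bibitem{Dai} Y.-H. Dai, \emph{Convergence properties of the BFGS algorithm}, SIAM J. Optim., 13 (2002), pp.~693--701.
\bibitem{DHO} Y.~Diouane, M.~L. Habiboullah and D.~Orban, \emph{Complexity of trust-region methods in the presence of unbounded Hessian approximations}, preprint, 2024.
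\bibitem{GJV} R.~Garmanjani, D.~J\'udice and L.~N. Vicente, \emph{Trust-region methods without using derivatives: worst case complexity and the nonsmooth case}, SIAM J. Optim., 26 (2016), pp.~1987--2011.
\bibitem{McK} K.~I.~M. McKinnon, \emph{Convergence of the Nelder--Mead simplex method to a nonstationary point}, SIAM J. Optim., 9 (1998), pp.~148--158.
\bibitem{Pow84} M.~J.~D. Powell, \emph{On the global convergence of trust region algorithms for unconstrained minimization}, Math. Program., 29 (1984), pp.~297--303.
\bibitem{Pow09} M.~J.~D. Powell, \emph{The BOBYQA algorithm for bound constrained optimization without derivatives}, Tech. Rep. DAMTP 2009/NA06, University of Cambridge, 2009.
\bibitem{ST} K.~Scheinberg and Ph.~L. Toint, \emph{Self-correcting geometry in model-based algorithms for derivative-free unconstrained optimization}, SIAM J. Optim., 20 (2010), pp.~3512--3532.
\end{thebibliography}

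\appendix
\section{Proof of Theorem~\ref{thm:repair}}\label{app}
The argument for the lower limit follows \cite[Sections 3.2 and 3.3.1]{CR}, and the passage to the full limit is the standard one from \cite[Section 6.4]{CGT00}.

By \cite[Lemma 3.4]{CR}, there is a $\kappa\geq1$ with the following property.
If the set is $\Lambda$-poised in $B(x_k,\Delta)$ with $\Delta\leq\Delta_{max}$, then its model satisfies
\[
|f(x_k+s)-m(s)|\leq\kappa\Delta^2\quad(\|s\|\leq\Delta),\qquad\|\nabla f(x_k)-g\|\leq\kappa\Delta,\qquad\|H\|\leq\kappa .
\]
For such a model, writing $\pi=\|g\|/\max(\|H\|,1)$, we get
\begin{equation}\label{eq:A1}
\|\nabla f(x_k)\|\leq\kappa(\Delta+\pi).
\end{equation}

At each iteration, either $\pi_k>\epsilon_C$, or $Y_k$ is $\Lambda$-poised and $\Delta_k\leq\mu\pi_k$.
So $\pi_k\geq c\Delta_k$, where $c=\min(1,\epsilon_C/\Delta_{max},1/\mu)$.
Fix $\epsilon>0$.
If $\|\nabla f(x_k)\|\geq\epsilon$, then \eqref{eq:A1} gives
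\[
\|g_k\|\geq\pi_k\geq\epsilon':=\min\Bigl(\epsilon_C,\frac{\epsilon}{\kappa(1+\mu)}\Bigr),
\]
and by \eqref{eq:cauchy} the predicted decrease is at least $\theta c\epsilon'\Delta_k$.
Since $f\geq0$,
\begin{equation}\label{eq:A2}
\sum_{k\text{ successful},\ \|\nabla f(x_k)\|\geq\epsilon}\Delta_k<\infty .
\end{equation}
The model is convex, so the predicted decrease is at most $\|g_k\|\|s_k\|$.
Hence $\|s_k\|\geq\theta\min(\Delta_k,\pi_k)\geq\theta c\Delta_k$.

Suppose that $\|\nabla f(x_k)\|\geq\epsilon$ for all large $k$.
For such $k$, there are three ways in which $\rho$ can decrease.
\begin{itemize}
\item In the criticality phase, it can fall only to a radius $\Delta_k$ such that $\Delta_k/\omega_C$ was rejected.
Then \eqref{eq:A1} gives $\epsilon\leq\kappa(1+1/\mu)\Delta_k/\omega_C$.
\item In the safety phase, $\theta\min(\Delta_k,\pi_k)\leq\|s_k\|<\theta\rho_k$.
Since $\rho_k\leq\Delta_k$, this forces $\rho_k>\pi_k\geq\epsilon'$.
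\item In an unsuccessful iteration, $(1-\eta_1)\theta c\epsilon'\Delta_k\leq\kappa\Delta_k^2$, which bounds $\Delta_k$ below.
A reduction of $\rho$ requires $\rho_k\geq\min(\gamma_{dec},\theta c)\Delta_k$.
\end{itemize}
In each case the new value of $\rho$ exceeds a fixed positive number, so $\inf_k\Delta_k\geq\inf_k\rho_k>0$.
By \eqref{eq:A2}, only finitely many iterations are successful.
After the last of them, $\Delta$ never increases.
Each safety or unsuccessful iteration multiplies it by at most $\max(\omega_S,\gamma_{dec},\alpha_2)<1$, and no two model-improving iterations are consecutive.
So $\Delta_k\to0$, a contradiction.
Thus $\liminf_k\|\nabla f(x_k)\|=0$.

If $\limsup_k\|\nabla f(x_k)\|>2\epsilon$ for some $\epsilon>0$, there are infinitely many disjoint index ranges $[i,j)$ with $\|\nabla f(x_i)\|\geq2\epsilon$, $\|\nabla f(x_j)\|<\epsilon$, and $\|\nabla f(x_k)\|\geq\epsilon$ for $i\leq k<j$.
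By Assumption~\ref{ass:CR}, $\nabla f$ has a Lipschitz constant $L$ on the relevant convex set.
So on each range the successful radii sum to at least $\|x_j-x_i\|\geq\epsilon/L$.
This contradicts \eqref{eq:A2}.\qed

\end{document}
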